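# A Contraction Proof of the Convergence Theorem for the *em* Estimation of Generalized Bradley-Terry Models

Claude

*Autonomous unpublished manuscript*

Generalized Bradley-Terry models can be estimated by an *em* algorithm that minimizes a weighted sum of Kullback-Leibler divergences from data manifolds. Fujimoto, Hino, and Murata stated that, under three conditions, the algorithm converges to the unique global minimizer. This letter gives a short, self-contained proof. It uses only the third condition, that the objective function is infinite on the boundary of the simplex, with boundary values understood as limits. Under this condition, every iteration shrinks the divergence from any minimizer by an explicit factor, which gives convergence, uniqueness, and a geometric rate at once. An example shows that uniqueness can fail if the boundary values are instead defined by direct substitution. We also treat one-versus-one data with a connected comparison graph, which in general violate the condition.

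## 1 Introduction

The Bradley-Terry (BT) model (Bradley & Terry, 1952) assigns strengths to items on the basis of comparisons among them. Suppose, for example, that several players are to be rated from matches between individuals or teams. Each observed winning ratio confines the vector of strengths to a flat subset of the probability simplex, and these subsets usually have no common point. Fujimoto, Hino, and Murata (2011) proposed to minimize a weighted sum $F$ of Kullback-Leibler (KL) divergences from the subsets by the *em* algorithm (Amari, 1995). Their main theoretical result, theorem 6 of that paper, identifies the limit of the algorithm as the unique global minimizer of $F$. Their proof passes through a decomposition of the KL divergence, the equality cases of a convexity inequality, and strict convexity of $F$. It then invokes the convergence of the *em* algorithm without proof.

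The standard way to supply that last step is the alternating minimization argument of Csiszár and Tusnády (1984); a compact version for the EM algorithm of emission tomography is given by Byrne and Lee (2015, section 11). Averaged projections onto inconsistent constraints have also been studied by Byrne and Censor (2001) and Vomlel (2004). In the standard argument, one shows that the objective values decrease to the infimum, extracts a cluster point, and proves that the divergence from this point is monotone. Uniqueness needs a further argument. Linear rates for the EM algorithm are known under relative strong convexity (Kunstner, Kumar, & Schmidt, 2021). The likelihood iterations analyzed by Hunter (2004) and Han, Lu, and Xu (2026) concern a different objective function.

We replace these steps by one inequality. The assumption that $F$ tends to infinity at the boundary forces each coordinate to be constant on at least one data manifold. Averaging over the manifolds is then a strict contraction of the KL divergence. Consequently the iterates converge to *every* minimizer, and so there is only one. The Pythagorean identities that we use are classical (Csiszár, 1975; Csiszár & Tusnády, 1984). The contribution of this letter is the contraction, lemma 2, and the proof obtained from it.

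In section 2, we set up the problem and compute the projections. The proof of the theorem is completed in section 3. Section 4, which is not needed for that proof, examines what happens without the boundary condition. Section 5 contains concluding remarks.

## 2 Data Manifolds and Their Projections

This section describes the estimation problem and the assumption of the theorem.

**2.1 The *em* Estimation.** Let $\Lambda$ be a finite set of at least two items, and let

$$\mathcal M=\Big\{Q=\{\theta_i\}_{i\in\Lambda}\ \Big|\ \theta_i>0,\ \sum_i\theta_i=1\Big\},$$

with closure $\mathrm{Cl}(\mathcal M)$. For $n=1,\dots,N$, the $n$th comparison partitions $\Lambda$ into a possibly empty set $\Lambda^n_0$ of unobserved items and nonempty groups $\Lambda^n_1,\dots,\Lambda^n_{M^n}$. It reports ratios $\alpha^n_m>0$ with $\sum_{m=1}^{M^n}\alpha^n_m=1$. Its data manifold is

$$\mathcal D^n=\Big\{P=\{\pi_i\}\in\mathcal M\ \Big|\ \sum_{i\in\Lambda^n_m}\pi_i=\psi\alpha^n_m\ \ (m=1,\dots,M^n)\ \text{ for some }\psi\in(0,1]\Big\}.$$

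Given weights $w^n>0$ with $\sum_n w^n=1$, the objective function on $\mathcal M$ is

$$F(Q)=\sum_n w^n\min_{P\in\mathcal D^n}D_{KL}(P,Q),\qquad D_{KL}(P,Q)=\sum_i\pi_i\log\frac{\pi_i}{\theta_i}.$$

The $n$th minimizer $P^n(Q)$ is the *e*-projection of $Q$ onto $\mathcal D^n$. Starting from $Q(0)\in\mathcal M$, the *em* algorithm computes these projections and averages them:

$$Q(t+1)=\sum_n w^nP^n(Q(t)).\tag{2.1}$$

We write the divergence coordinatewise as $D_{KL}(P,Q)=\sum_i d(\pi_i,\theta_i)$, where

$$d(a,b)=a\log\frac ab-a+b=\int_b^a\frac{a-s}{s}\,ds.$$

The integral shows that $D_{KL}(P,Q)\ge\frac12\sum_i(\pi_i-\theta_i)^2$. We also use the log sum inequality (Cover & Thomas, 2006, theorem 2.7.1): for finitely many positive numbers $a_k,b_k,w_k$,

$$d\Big(\sum_k w_ka_k,\ \sum_k w_kb_k\Big)\le\sum_k w_k\,d(a_k,b_k).\tag{2.2}$$

**2.2 Pythagorean Relations.** For $Q\in\mathrm{Cl}(\mathcal M)$, put

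$$q^n_m=\sum_{i\in\Lambda^n_m}\theta_i,\qquad g^n(Q)=\prod_{m=1}^{M^n}\Big(\frac{q^n_m}{\alpha^n_m}\Big)^{\alpha^n_m},\qquad Z^n(Q)=q^n_0+g^n(Q).$$

The projection below is equation 3.17 of Fujimoto et al. (2011) in different notation. We verify it directly.

**Lemma 1.** *Closed form of the e-projection: For $Q\in\mathcal M$, the e-projection $P^n(Q)$ exists, is unique, and satisfies*

$$D_{KL}(P,Q)=D_{KL}(P,P^n(Q))-\log Z^n(Q)\qquad(P\in\mathcal D^n).\tag{2.3}$$

**Proof.** Omit the index $n$, and define $\hat P=\{\hat\pi_i\}$ by

$$\hat\pi_i=\frac{\theta_i}{Z}\quad(i\in\Lambda_0),\qquad \hat\pi_i=\frac{\theta_i}{Z}\cdot\frac{\alpha_mg}{q_m}\quad(i\in\Lambda_m,\ m\ge1).$$

Its mass is $q_0/Z$ on $\Lambda_0$ and $\alpha_mg/Z$ on $\Lambda_m$, so $\hat P\in\mathcal D$. For $P\in\mathcal D$ with parameter $\psi$,

$$D_{KL}(P,Q)-D_{KL}(P,\hat P)=\sum_i\pi_i\log\frac{\hat\pi_i}{\theta_i}=-\log Z+\psi\sum_{m\ge1}\alpha_m\log\frac{\alpha_mg}{q_m}.$$

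The last sum is zero by the definition of $g$. Hence $\hat P$ is the unique minimizer, and equation 2.3 holds. ∎

In particular, $Z^n\le1$ and

$$F(Q)=-\sum_n w^n\log Z^n(Q).\tag{2.4}$$

Now take any points $P^n=\{\pi^n_i\}\in\mathcal D^n$, and put

$$\bar P=\sum_n w^nP^n,\qquad J=\sum_n w^nD_{KL}(P^n,\bar P).$$

For $Q\in\mathcal M$, we evaluate $\sum_n w^nD_{KL}(P^n,Q)$ in two ways: by equation 2.3, and by writing $\log(\pi^n_i/\theta_i)=\log(\pi^n_i/\bar\pi_i)+\log(\bar\pi_i/\theta_i)$. This gives

$$F(Q)+\sum_n w^nD_{KL}(P^n,P^n(Q))=J+D_{KL}(\bar P,Q).\tag{2.5}$$

The right-hand side is minimized at $Q=\bar P$, which confirms that the average in equation 2.1 is the *m*-step.

**2.3 The Boundary Condition.** Fujimoto et al. (2011) impose three conditions. Two manifolds are called parallel there if they have the same partition.

**Assumption 1.**

1. The manifolds $\mathcal D^n$ are not all parallel.
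2. The intersection $\bigcap_n\mathcal D^n$ has at most one point.
3. $F=\infty$ on $\mathrm{Cl}(\mathcal M)\setminus\mathcal M$.

Condition 3 requires values of $F$ outside $\mathcal M$. Its role in the original proof is to keep the minimizer inside $\mathcal M$, so we take these values to be limits from $\mathcal M$. Equivalently, equation 2.4 defines $F$ as a continuous function from $\mathrm{Cl}(\mathcal M)$ to $[0,\infty]$. Section 4.1 shows that the theorem would be false if boundary points were simply substituted into the original definition.

**Definition 1.** *Fixed item: Comparison $n$ fixes item $i$ if $\Lambda^n_0=\emptyset$ and $\Lambda^n_m=\{i\}$ for some $m\ge1$. In this case, $\pi_i=\alpha^n_m$ throughout $\mathcal D^n$. Let $c_i$ be the sum of $w^n\alpha^n_m$ over the comparisons that fix $i$, and let $c=\min_i c_i$.*

Note that $c<1$, because $c_i$ is at most the $i$th coordinate of $\bar P\in\mathcal M$.

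Condition 3 is equivalent to $c>0$. To see this, take a boundary point whose only zero coordinate is $\theta_i$. If $F=\infty$ there, then $g^n=q^n_0=0$ for some $n$. The first equality forces some group to be $\{i\}$, and the second then forces $\Lambda^n_0=\emptyset$. Thus $n$ fixes $i$. Conversely, if $n$ fixes $i$, then $Z^n=0$ wherever $\theta_i=0$.

## 3 Convergence Based on Contraction

In this section, we show that the *m*-step is a contraction and deduce the theorem.

**3.1 Contraction of the *m*-Step.** The log sum inequality says that averaging does not increase the divergence. Fixed items improve it by a constant factor.

**Lemma 2.** *Contraction by averaging: For any $P^n,R^n\in\mathcal D^n$ $(n=1,\dots,N)$,*

$$D_{KL}\Big(\sum_n w^nP^n,\ \sum_n w^nR^n\Big)\le(1-c)\sum_n w^nD_{KL}(P^n,R^n).$$

**Proof.** Write $P^n=\{\pi^n_i\}$ and $R^n=\{\rho^n_i\}$. For an item $i$, put $a=\sum_n w^n\pi^n_i$ and $b=\sum_n w^n\rho^n_i$. It suffices to prove $d(a,b)\le(1-c)\sum_n w^nd(\pi^n_i,\rho^n_i)$, which is trivial if $a=b$.

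The comparisons that fix $i$ contribute exactly $c_i$ to both $a$ and $b$. If $a\ne b$, there are other comparisons, and $a,b\in(c_i,1)$. Applying equation 2.2 to those other comparisons gives

$$\sum_n w^nd(\pi^n_i,\rho^n_i)\ \ge\ d(a-c_i,\,b-c_i)=\int_b^a\frac{a-s}{s-c_i}\,ds\ \ge\ \frac{d(a,b)}{1-c}.$$

The last step holds for either order of $a$ and $b$, since $0<s-c_i\le(1-c)s$ between them. ∎

**3.2 Convergence Property.** We can now prove theorem 6 of Fujimoto et al. (2011), together with a rate.

**Theorem 1.** *Convergence to the unique minimizer: Suppose that condition 3 of assumption 1 holds, with boundary values as in section 2.3. Then $F$ has a unique global minimizer $\hat Q$, which lies in $\mathcal M$, and $Q(t)\to\hat Q$ for every $Q(0)\in\mathcal M$. Moreover, $0<c<1$ and*

$$D_{KL}(\hat Q,Q(t))\le(1-c)^t\,D_{KL}(\hat Q,Q(0)).\tag{3.1}$$

**Proof.** By compactness, $F$ attains its minimum on $\mathrm{Cl}(\mathcal M)$. Let $\hat Q$ be any minimizer. Condition 3 gives $\hat Q\in\mathcal M$ and $c>0$.

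Take $P^n=P^n(\hat Q)$ in equation 2.5. The choices $Q=\hat Q$ and $Q=\bar P$ give

$$J+D_{KL}(\bar P,\hat Q)=F(\hat Q)\le F(\bar P)\le J.$$

Hence $\bar P=\hat Q$ and $J=F(\hat Q)$. Lemma 2, followed by equation 2.5 with $Q=Q(t)$, now yields

$$\begin{aligned}D_{KL}(\hat Q,Q(t+1))&\le(1-c)\sum_n w^nD_{KL}\big(P^n,P^n(Q(t))\big)\\&=(1-c)\big\{D_{KL}(\hat Q,Q(t))+F(\hat Q)-F(Q(t))\big\}\\&\le(1-c)\,D_{KL}(\hat Q,Q(t)).\end{aligned}$$

This proves equation 3.1, so $Q(t)\to\hat Q$. Since $\hat Q$ was an arbitrary minimizer and a sequence has only one limit, the minimizer is unique. ∎

## 4 Estimation without the Boundary Condition

In this section, we justify our reading of condition 3 and establish what remains true when the condition is dropped.

**4.1 Other Readings of the Condition.** Suppose that a boundary point $Q$ is substituted directly into $\min_{P\in\mathcal D^n}D_{KL}(P,Q)$. Every $P\in\mathcal D^n$ is strictly positive, so the value is always infinite and condition 3 is void. One could also allow $P$ to have zero entries while retaining $\psi>0$. The following example excludes both readings.

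**Example 1:** *A Segment of Minimizers.* Let $\Lambda=\{1,\dots,5\}$, and give equal weights to four comparisons:

- $\{1\}$ against $\{2\}$, with ratio $1:1$;
- $\{3\}$ against $\{4\}$, with ratio $1:1$;
- $\{1,2,3,4\}$ against $\{5\}$, once with ratio $2:1$ and once with ratio $1:2$.

Condition 1 holds, and condition 2 holds because $\mathcal D^3\cap\mathcal D^4=\emptyset$. Each item forms a group by itself in some comparison, where $\psi>0$ forces it to have positive mass. Hence condition 3 holds under both readings above. However,

$$Z^1=1-\big(\sqrt{\theta_1}-\sqrt{\theta_2}\big)^2,\qquad Z^2=1-\big(\sqrt{\theta_3}-\sqrt{\theta_4}\big)^2,\qquad Z^3Z^4\propto\theta_5(1-\theta_5).$$

Therefore every point $(s,s,\frac14-s,\frac14-s,\frac12)$ with $0<s<\frac14$ minimizes $F$.

The example also shows that conditions 1 and 2 do not imply strict convexity of $F$, contrary to lemma 1 of Fujimoto et al. (2011). Theorem 1 does not rely on that assertion.

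**4.2 Convergence for Arbitrary Comparisons.** Although uniqueness can fail, convergence and optimality need no assumption. The following is an instance of the result of Csiszár and Tusnády (1984), and we include their argument for completeness. We continue to define $F$ on the boundary by equation 2.4.

**Theorem 2.** *Convergence to some minimizer: For any comparisons as in section 2.1 and any $Q(0)\in\mathcal M$, the values $F(Q(t))$ converge to $\inf_{\mathcal M}F$, and $Q(t)$ converges to a minimizer of $F$ on $\mathrm{Cl}(\mathcal M)$.*

**Proof.** Equations 2.2 and 2.5 give

$$F(Q(t))+D_{KL}(\bar P,Q(t+1))\le J+D_{KL}(\bar P,Q(t)).\tag{4.1}$$

With $0\log0=0$, the quantity $J=\sum_{n,i}w^n\pi^n_i\log\pi^n_i-\sum_i\bar\pi_i\log\bar\pi_i$ is continuous in $\{P^n\}$. So equation 4.1 extends to $P^n\in\mathrm{Cl}(\mathcal D^n)$. If $P^n=P^n(S)$ with $S\in\mathcal M$, equation 2.5 also gives

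$$F(\bar P)\le J\le F(S).\tag{4.2}$$

Taking $S=Q(t)$ shows that $F(Q(t))$ is nonincreasing, with a limit $F^*$. If some $S\in\mathcal M$ had $F(S)<F^*$, then by equation 4.1 with $P^n=P^n(S)$, the nonnegative number $D_{KL}(\bar P,Q(t))$ would fall by at least $F^*-F(S)$ at every step. This is impossible, so $F^*=\inf_{\mathcal M}F$.

Finally, choose $t_k\to\infty$ such that each $P^n(Q(t_k))$ has a limit $P^n$. For these limits, $Q(t_k+1)\to\bar P$, and equation 4.2 gives $J=F^*$. By equation 4.1, $D_{KL}(\bar P,Q(t))$ is nonincreasing, and it tends to zero along $t_k+1$. Thus $Q(t)\to\bar P$, and $F(\bar P)=F^*$ by continuity. ∎

**4.3 One-Versus-One Comparisons.** When $|\Lambda|\ge3$, a one-versus-one comparison fixes no item. Condition 3 therefore fails for the ordinary BT model. In this case, connectivity can take its place.

**Theorem 3.** *Uniqueness for connected pairwise data: Suppose that every comparison is between two single items and that the compared pairs form a connected graph on $\Lambda$. Then $F$ has a unique minimizer on $\mathrm{Cl}(\mathcal M)$. It lies in $\mathcal M$ and is the limit of $Q(t)$ for every $Q(0)\in\mathcal M$.*

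**Proof.** For a pair $(i,j)$ with ratio $\alpha:(1-\alpha)$,

$$Z^n=q^n_0+\Big(\frac{\theta_i}{\alpha}\Big)^{\alpha}\Big(\frac{\theta_j}{1-\alpha}\Big)^{1-\alpha}.$$

By Hölder's inequality, $Z^n$ is concave. For two points of $\mathcal M$, the concavity inequality is strict unless they have the same ratio $\theta_i/\theta_j$.

Let $R=\{r_i\}$ be a minimizer, so that all $Z^n(R)>0$. If $R\notin\mathcal M$, connectivity gives a comparison $k$ of a pair with $r_i=0<r_j$. Let $\alpha<1$ be the reported share of $i$, and let $R_\varepsilon=(1-\varepsilon)R+\varepsilon U$, where $U$ is uniform and $0<\varepsilon\le\frac12$. Concavity gives $Z^n(R_\varepsilon)\ge(1-\varepsilon)Z^n(R)$ for every $n$. Moreover, $g^k(R)=0$, while $g^k(R_\varepsilon)$ is at least a positive constant times $\varepsilon^\alpha$. Hence, for some $C>0$,

$$F(R_\varepsilon)-F(R)\le-\log(1-\varepsilon)-w^k\log(1+C\varepsilon^\alpha).$$

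The right-hand side is negative for small $\varepsilon$, a contradiction. Thus all minimizers lie in $\mathcal M$.

For two minimizers $R$ and $S$,

$$F\Big(\frac{R+S}2\Big)\le-\sum_n w^n\log\frac{Z^n(R)+Z^n(S)}2\le\frac{F(R)+F(S)}2.$$

Equality must hold throughout, so $R$ and $S$ have the same ratio on every compared pair. Connectivity and normalization give $R=S$. Theorem 2 completes the proof. ∎

## 5 Discussion and Concluding Remarks

We proved the convergence theorem of Fujimoto et al. (2011) from the Pythagorean identity 2.5 and the elementary bound $s-c_i\le(1-c)s$. The proof of theorem 1 requires no convexity of $F$, no analysis of cluster points, and no separate uniqueness argument. It also shows that conditions 1 and 2 can be omitted when condition 3 holds in the limiting sense.

The rate $1-c$ can be read from the data before the algorithm is run. For example, if each item is compared once against all the others, with equal weights and reported share $\alpha_i$, then $c\ge\min_i\alpha_i/|\Lambda|$. We do not claim that this rate is sharp. When $c=0$, as for one-versus-one data on three or more items, lemma 2 reduces to the log sum inequality, and theorems 2 and 3 give no geometric rate. Finding an explicit rate for that case remains a natural problem.
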